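\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[mathscr]{eucal}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bN}{\mathbf N}
\newcommand{\tN}{\widetilde N}

\begin{document}
\allowdisplaybreaks
\title[ASYMPTOTICALLY SHARP TRUNCATION ERROR BOUNDS]
{ASYMPTOTICALLY SHARP UNIVERSAL TRUNCATION ERROR BOUNDS IN SAMPLING RESTORATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The worst uniform error of the time shifted Whittaker--Kotel'nikov--Shannon sum is studied on the unit ball of the
Bernstein class $B^q_{\boldsymbol\pi,d}$. Its exact asymptotics, as all truncation sizes tend to infinity, is found for
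every fixed $1\le q<\infty$ and $d\in\mathbb N$. The constant is expressed through an extremal problem in the Hardy
space $H^q$ and the norm of point evaluation. A closed form bound for all truncation sizes is also given; it is smaller
than the universal bound of Olenko and Pog\'any wherever the latter applies. For $d=q=1$ and $2N$ samples the error is
at most $\|f\|_1/(4N)$, and $1/4$ is the least constant valid for all $N$.
\end{abstract}

\maketitle

\section{\bf Introduction}
Let $1\le q<\infty$ and $p^{-1}+q^{-1}=1$. The Bernstein class $B^q_{\boldsymbol\pi,d}$ consists of the entire functions
of $d$ variables which have exponential type at most $\pi$ in each variable and belong to $L^q(\R^d)$. Such a function is
restored from its samples by the Whittaker--Kotel'nikov--Shannon (WKS) formula
\[ f(\mathbf x)=\sum_{\mathbf n\in\Z^d}f(\mathbf n)\prod_{j=1}^d\sinc(x_j-n_j),\qquad
   \sinc (t):=\frac{\sin\pi t}{\pi t}\,. \]
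A computation can use only finitely many samples, and one usually keeps those nearest to $\mathbf x$. For
$\bN=(N_1,\dots,N_d)\in\mathbb N^d$ this leaves the truncation error
\[ T_{\bN,d}(f;\mathbf x):=f(\mathbf x)-\sum_{|x_1-n_1|\le N_1}\cdots\sum_{|x_d-n_d|\le N_d}
   f(\mathbf n)\prod_{j=1}^d\sinc(x_j-n_j)\,. \]
An estimate $\|T_{\bN,d}(f;\cdot)\|_\infty\le C\|f\|_q$ needs no information on the decay of the signal and is called
{\em universal} in \cite{OP}. The least admissible $C$ is
\[ E_q(\bN):=\sup\big\{|T_{\bN,d}(f;\mathbf x)|:\ \mathbf x\in\R^d,\ f\in B^q_{\boldsymbol\pi,d},\ \|f\|_q\le1\big\}. \]
We write $E_q(N)$ when $d=1$, and put $\tN:=\min_jN_j$.

Olenko and Pog\'any \cite[Theorem 5]{OP} proved that if $q\ge1+(\pi^2(\tN+1/2)^2-2)^{-1}$, then
\begin{equation}\label{OPbound}
   E_q(\bN)\le C(\bN,d,q):=\frac{2^{1+1/p}}{\pi}\,\mathfrak C_p^{(d-1)/p}\,\mathfrak B_q^{d/q}
   \Big(\sum_{j=1}^d\lambda(p;N_j)\Big)^{1/p}.
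\end{equation}
Here $\lambda(p;N)=\sum_{k>N}(2k-1)^{-p}$ and $\mathfrak B_q=8(e^{q\pi/2}-1)/(q\pi^2)$, while $\mathfrak C_p=1$ for
$p\ge2$ and $\mathfrak C_p=1+(2/\pi)^pq$ for $p<2$. They asked for sharp estimates \cite[\S5, problem (4)]{OP}, having
found these for $q=2$ in \cite{OP1,OP2}. Further bounds without decay assumptions are given in \cite{OP3} for irregular
nodes and in \cite{YSY,YS} for regular ones. The recent papers \cite{HZ,KPT} deal mainly with oversampled $L^2$ signals.
As far as we know, the asymptotically exact constant has not been found for any $q\ne2$ in $[1,\infty)$.

Our main aim is to find it. Theorem \ref{main} states that, for fixed $1\le q<\infty$ and $d\in\mathbb N$,
\begin{equation}\label{asym}
   E_q(\bN)=\big(1+o(1)\big)\,K_q\,\gamma_q^{\,d-1}\,\big\|(N_1^{-1/q},\dots,N_d^{-1/q})\big\|_{\ell^p}
   \qquad\big(\tN\to\infty\big).
\end{equation}
The number $\gamma_q$ is the norm of point evaluation on $B^q_{\pi,1}$. The number $K_q$ is an explicit multiple of the
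norm, on the Hardy space $H^q$, of the mean value over a semicircle. We have $K_1=1/4$ and $K_2=\sqrt2/\pi$; for other
$q$ we give two-sided estimates, but no closed form.

We also prove bounds valid for every truncation size. In one dimension,
\[ E_1(N)\le\frac1{4N}\,,\qquad E_q(N)\le \frac{K_q}{N^{1/q}}+\frac{3\gamma_q}{5N}\quad(1<q<\infty), \]
and the leading coefficients are best possible. In any dimension, Theorem \ref{explicit} gives a closed form bound for
all $1\le q<\infty$ which is strictly smaller than \eqref{OPbound}.

\section{\bf Two inequalities between Bernstein and Hardy classes}
We first collect some known facts on $B^q:=B^q_{\pi,1}$, see \cite[Ch.~6]{Boas}. Its members are bounded on $\R$. An
entire function of type at most $\pi$ which is bounded on $\R$ satisfies $|f(t+iy)|\le e^{\pi|y|}\|f\|_\infty$. If it is
real on $\R$, then by a theorem of Duffin and Schaeffer
\begin{equation}\label{DS}
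   |f(t+iy)|\le\|f\|_\infty\cosh\pi y\,.
\end{equation}
The constant
\[ \gamma_q:=\sup\{|f(0)|:\ f\in B^q,\ \|f\|_q\le1\} \]
is finite, and $\|f\|_\infty\le\gamma_q\|f\|_q$ on $B^q$. By Montel's theorem and Fatou's lemma the unit ball of $B^q$ is
compact for locally uniform convergence, so the supremum is attained.

One has $\gamma_2=1$. For $q\le2$ the inequality $\|f\|_\infty^2\le\|f\|_2^2\le\|f\|_\infty^{2-q}\|f\|_q^q$ gives
$\gamma_q\le1$. H\"ormander and Bernhardsson \cite{HB} computed $\gamma_1=0.54092882\ldots$, and Brevig, Chirre,
Ortega-Cerd\`a and Seip \cite{BCOS} proved that $\gamma_q^q<q/2$ for $q>2$. In particular $\gamma_q<5/4$ for all $q$.

Let $\mathscr S_\pi$ be the set of Schwartz functions with spectrum in $[-\pi,\pi]$. It is dense in $B^q$: if
$\chi\in\mathscr S_\pi$ and $\chi(0)=1$, then $f((1-\varepsilon)t)\chi(\varepsilon t)\to f(t)$ in $L^q$. A function
$f\in\mathscr S_\pi$ is $\mathscr O(|z|^{-k}e^{\pi|\im z|})$ for every $k$.

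We denote by $H^q$ the Hardy space of the upper half-plane, with the norm of $L^q(\R)$. The functions in $H^1\cap H^\infty$
which are continuous up to $\R$ and are $\mathscr O(|z|^{-2})$ form a dense subset of $H^q$ \cite[Ch.~II, \S3]{Gar}.
Finally, put
\[ \Z':=\Z+\tfrac12,\qquad P(t):=\sinc^2(t),\qquad
   c_q:=\int_0^1|\cos\pi t|^q\dd t=\frac{\Gamma(\frac{q+1}2)}{\sqrt\pi\,\Gamma(\frac q2+1)}\,. \]
The number $c_q^{1/q}$ increases from $2/\pi$ to $1$ as $q$ runs over $[1,\infty)$. The Fej\'er kernel $P$ satisfies
$\int_\R P(s)e^{i\eta s}\dd s=(1-|\eta|/2\pi)_+$ and $\sum_{k\in\Z}P(t+k)=1$. The second identity implies
\begin{equation}\label{mean}
   \int_\R P(s)\,|\cos(\pi s+\alpha)|^q\dd s=c_q\qquad(\alpha\in\R).
\end{equation}

\begin{theorem}\label{transfer} Let $1\le q<\infty$.
\begin{itemize}
\item[a)] Let $f\in\mathscr S_\pi$ be real on $\R$ and $Uf(z):=e^{i\pi z}\big(f(z)+\frac i\pi f'(z)\big)$. Then
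$Uf\in H^q$, $\|Uf\|_\infty\le\|f\|_\infty$ and
\begin{equation}\label{U}
   c_q\|Uf\|_q^q\le\|f\|_q^q\,,\qquad c_q\sum_{n\in\Z'}|Uf(n)|^q\le\|f\|_q^q\,.
\end{equation}
\item[b)] Let $G\in H^1\cap H^\infty$ and $VG(t):=\re\big(e^{-i\pi t}(P*G)(t)\big)$, $t\in\R$. Then $VG\in B^1$,
$\|VG\|_\infty\le\|G\|_\infty$ and $\|VG\|_q^q\le c_q\|G\|_q^q$.
\end{itemize}
\end{theorem}
\begin{proof}
a) The entire function $Uf$ decays faster than any power of $|z|$ in the closed upper half-plane, so it lies in $H^q$. Fix
$t\in\R$ and put $h(s)=f(t+s)P(s)$. For $|\xi|\le\pi$ we have $2\int P(s)e^{i(\xi+\pi)s}\dd s=1-\xi/\pi$. Fourier inversion
therefore gives $f(t)+\frac i\pi f'(t)=2\int h(s)e^{i\pi s}\dd s$. As $h$ is real, there is $\alpha\in\R$ with
\[ |Uf(t)|=2\int_\R h(s)\cos(\pi s+\alpha)\dd s\,. \]
The Fourier series of $\psi(\theta)=|\cos\theta|^{q-1}\sgn\cos\theta$ contains only the terms $\cos m\theta$ with odd $m$,
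and it begins with $2c_q\cos\theta$. The Fourier transform of $h$ is continuous and vanishes outside $(-3\pi,3\pi)$. Hence
$h$ is orthogonal to $\cos m(\pi s+\alpha)$ for $m\ge3$. The Fej\'er means of $\psi$ converge to $\psi$ boundedly almost
everywhere, and so
\[ c_q|Uf(t)|=\int_\R f(t+s)\,\psi(\pi s+\alpha)\,P(s)\dd s\,. \]
H\"older's inequality for the measure $P(s)\dd s$, together with \eqref{mean}, yields
\[ c_q|Uf(t)|^q\le\int_\R|f(t+s)|^qP(s)\dd s\,. \]
Integrating over $t\in\R$, or summing over $t\in\Z'$, we obtain \eqref{U}. The same inequality gives
$c_q^{1/q}\|Uf\|_\infty\le\|f\|_\infty$ for every $q$, and we let $q\to\infty$.

b) The integrable function $P*G$ has spectrum in $[0,2\pi]$, whence $VG\in B^1$. Write $G=|G|e^{i\vartheta}$ on $\R$. Then
\[ VG(t)=\int_\R|G(s)|\cos\big(\pi t-\vartheta(s)\big)P(t-s)\dd s\,, \]
which gives the uniform bound. By Jensen's inequality and \eqref{mean},
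\[ \|VG\|_q^q\le\int_\R|G(s)|^q\int_\R\big|\cos\big(\pi t-\vartheta(s)\big)\big|^qP(t-s)\dd t\dd s=c_q\|G\|_q^q\,.
   \qedhere\]
\end{proof}

\begin{remark} {\it Part {\rm a)} is essentially classical. The uniform bound is the Bernstein--Szeg\H{o} inequality, and
the first inequality in \eqref{U} is the version of Zygmund's inequality for entire functions; see
{\rm\cite[Ch.~X]{Zyg}} and {\rm\cite[Ch.~11]{Boas}}. The second one contains the estimate
$\sum|f(n)|\le\frac\pi2\|f\|_1$ of Donoho and Logan {\rm\cite{DL}}; for $q>1$ compare {\rm\cite{Nor}}. What matters below
is that the constants in {\rm a)} and {\rm b)} are reciprocal.}
\end{remark}

\section{\bf On the mean value of $H^q$ functions over a semicircle}
The Fej\'er--Riesz inequality \cite[Theorem 3.13]{Dur} says that
$\int_{-1}^1|F(r)|^q\dd r\le\frac12\int_0^{2\pi}|F(e^{i\theta})|^q\dd\theta$ for $F$ in the Hardy space of the disc. Take a
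M\"obius map $m$ of the disc onto the upper half-plane which carries $(-1,1)$ onto the semicircle $|z|=N$, and let
$F=(G\circ m)(m')^{1/q}$. We get $N\int_0^\pi|G(Ne^{i\theta})|^q\dd\theta\le\frac12\|G\|_q^q$, and by H\"older's inequality
\begin{equation}\label{FR}
   \frac1\pi\int_0^\pi|G(Ne^{i\theta})|\dd\theta\le(2\pi N)^{-1/q}\|G\|_q\qquad(G\in H^q).
\end{equation}
Let $\phi(u)=1/u$ for $|u|>1$ and $\phi(u)=0$ for $|u|\le1$. For $G\in H^q$ put
\[ \Lambda G:=\frac1\pi\int_\R G(u)\phi(u)\dd u=\frac i\pi\int_0^\pi G(e^{i\theta})\dd\theta\,. \]
The two integrals agree by Cauchy's theorem on the dense subset described in Section 2, and both are continuous on $H^q$.
The constant in \eqref{asym} is defined by
\begin{equation}\label{K}
   K_q:=c_q^{-1/q}\sup\big\{|\Lambda G|:\ G\in H^q,\ \|G\|_q\le1\big\}.
\end{equation}

\begin{theorem}\label{Kq} We have $K_1=1/4$, $K_2=\sqrt2/\pi$ and
\begin{equation}\label{Kbounds}
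   \sinc\Big(\frac1{2q}\Big)\,(4\pi c_q)^{-1/q}\le K_q\le(2\pi c_q)^{-1/q}\qquad(1\le q<\infty).
\end{equation}
In particular, $K_q\to1$ as $q\to\infty$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{FR}. For the lower one take $G(z)=(z+i)^{-2/q}$. Then $\|G\|_q=\pi^{1/q}$ and
\[ |\Lambda G|=\frac1\pi\int_{-\pi/2}^{\pi/2}\Big(2\cos\frac\theta2\Big)^{-2/q}\cos\frac\theta q\dd\theta
   \ge4^{-1/q}\sinc\Big(\frac1{2q}\Big). \]
Since $\phi$ is real, its orthogonal projection onto $H^2$ has norm $\|\phi\|_2/\sqrt2=1$. With $c_2=1/2$ this gives $K_2$.

Let $q=1$. By \eqref{Kbounds}, $K_1\le1/4$. For $0<\delta<1$ the function $g(z)=(z+i\delta)^{-1}-(z+i)^{-1}$ belongs to
$H^1$, and $|g(v)|\le\min(\delta^{-1},|v|^{-1},v^{-2})$ on $\R$. Thus
\[ \|g\|_1\le2\ln\frac1\delta+4,\qquad\text{while}\qquad\int_0^\infty g(v)\dd v=\ln\frac1\delta\,. \]
The functions $G_\varepsilon(z)=\varepsilon^{-1}g((z-1)/\varepsilon)$ have the same norm as $g$. By dominated convergence,
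$\pi\Lambda G_\varepsilon=\int g(v)\phi(1+\varepsilon v)\dd v\to\ln(1/\delta)$ as $\varepsilon\downarrow0$. Letting
$\delta\downarrow0$ we find $K_1\ge\frac\pi2\cdot\frac1{2\pi}=\frac14$.
\end{proof}

We shall also need a discrete approximation of $\phi$.
\begin{lemma}\label{phiN} Let $\phi_N(u):=\sum_{n\in\Z'}\phi(n/N)P(Nu-n)$. For $1<r<\infty$,
\[ \|\phi_N-\phi\|_r\le16\Big(1+\frac r{r-1}\Big)N^{-1/r}. \]
\end{lemma}
\begin{proof}
For $k\in\mathbb N$ let $v_k(u)$ be the variation of $\phi$ on $[u-k/N,u+k/N]$. The total variation of $\phi$ is $4$. Hence
$v_k\le4$, $\|v_k\|_1\le8k/N$, and so $\|v_k\|_r\le8(k/N)^{1/r}$. At most two $n\in\Z'$ satisfy $k-1\le|Nu-n|<k$, and for
them $P(Nu-n)\le k^{-2}$. Since $\sum_nP(Nu-n)=1$, it follows that $|\phi_N-\phi|\le2\sum_kk^{-2}v_k$. It remains to use
$\sum_kk^{-2+1/r}\le1+r/(r-1)$.
\end{proof}

\section{\bf Truncation error bounds in one dimension}
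It is convenient to translate the variable by a half-integer, so that the nodes form $\Z'$ and $|x|\le1/2$. Then
$E_q(N)=\sup_{|x|\le1/2}\|L_{N,x}\|$, where $L_{N,x}$ is the functional on $B^q$ given by
\[ L_{N,x}f:=f(x)-\sum_{n\in\Z',\,|n|<N}f(n)\sinc(x-n)\,. \]
It vanishes for $x=\pm1/2$, so in this section $|x|<1/2$. Its coefficients are real. Multiplying $f$ by a unimodular constant
and taking the real part on $\R$, we see that upper bounds need only be proved for real $f\in\mathscr S_\pi$.

For $f\in B^1$ the WKS formula gives
\begin{equation}\label{series}
   L_{N,x}f=\frac{\cos\pi x}\pi\sum_{n\in\Z',\,|n|>N}\frac{f(n)\sin\pi n}{n-x}\,.
\end{equation}
We also use a contour integral, a classical device in truncation error analysis \cite{HT}. Let $\Gamma_N$ be the upper half
of the circle $|z|=N$, run from $N$ to $-N$. The residue theorem for the whole circle and symmetry show that, for real $f$,
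\begin{equation}\label{contour}
   L_{N,x}f=\frac{\cos\pi x}\pi\,\im\int_{\Gamma_N}\frac{f(z)\dd z}{(z-x)\cos\pi z}\,.
\end{equation}
The dependence on $x$ will be controlled by
\begin{equation}\label{cos}
   \cos\pi x\le1-4x^2,\qquad\frac{\cos\pi x}{r-|x|}\le\frac1r\Big(1+\frac1{13r^2}\Big)\qquad(r\ge1).
\end{equation}
The first inequality follows from the product formula for the cosine. With $\delta=1/(13r^2)$, the second then reduces to
$4x^2-(1+\delta)|x|/r+\delta\ge0$. This holds because the discriminant $r^{-2}\big((1+\delta)^2-16/13\big)$ is negative.

\begin{lemma}\label{simple} For $1\le q<\infty$ and $N\in\mathbb N$ we have
$E_q(N)\le\varepsilon_q(N):=\frac{11}5(2\pi N)^{-1/q}$.
\end{lemma}
\begin{proof}
Let $z=u+iy\in\Gamma_N$. If $N-|u|\le1/4$, then $\re e^{2\pi iz}\ge0$. Otherwise $y^2\ge N/2-1/16\ge7/16$, and
$|e^{2\pi iz}|<0.02$. In both cases $|1+e^{2\pi iz}|\ge0.98$. The function $A(z)=e^{i\pi z}f(z)$ belongs to $H^q$, has norm
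$\|f\|_q$, and satisfies $f(z)/\cos\pi z=2A(z)/(1+e^{2\pi iz})$. By \eqref{contour}, \eqref{cos} and \eqref{FR},
\[ |L_{N,x}f|\le\frac{14}{13}\cdot\frac2{0.98}\cdot\frac1\pi\int_0^\pi|A(Ne^{i\theta})|\dd\theta
   \le\frac{11}5(2\pi N)^{-1/q}\|f\|_q\,. \qedhere\]
\end{proof}

Next we construct the signals which turn out to be nearly the worst ones.
\begin{lemma}\label{test} Let $1\le q<\infty$, and let $G\in H^1\cap H^\infty$ satisfy $\|G\|_q=1$ and
$\Lambda G=i|\Lambda G|$. Put $F_N:=(c_qN)^{-1/q}\,V[G(\cdot/N)]$. Then $\|F_N\|_q\le1$,
$\|F_N\|_\infty\le(c_qN)^{-1/q}\|G\|_\infty$, and
\[ N^{1/q}L_{N,0}F_N\to c_q^{-1/q}|\Lambda G|\qquad(N\to\infty). \]
If $q>1$, the two sides differ by at most $8(q+1)N^{-1/p}$ for every $N$.
\end{lemma}
\begin{proof}
The norm estimates follow from Theorem \ref{transfer} b). For $n\in\Z'$ we have $e^{-i\pi n}=-i\sin\pi n$, and hence
\[ F_N(n)\sin\pi n=(c_qN)^{-1/q}\,\im\int_\R G(u)\,NP(Nu-n)\dd u\,. \]
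Substitution into \eqref{series} gives
\[ N^{1/q}L_{N,0}F_N=\frac{c_q^{-1/q}}\pi\im\int_\R G\phi_N
   =c_q^{-1/q}|\Lambda G|+\frac{c_q^{-1/q}}\pi\im\int_\R G\,(\phi_N-\phi)\,. \]
Here $c_q^{-1/q}/\pi\le1/2$. Since $G\in L^2$, Lemma \ref{phiN} with $r=2$ proves the convergence. For $q>1$ the choice $r=p$
proves the last assertion.
\end{proof}
By density, $K_q$ is the supremum of $c_q^{-1/q}|\Lambda G|$ over the functions $G$ admitted in this lemma.

\begin{theorem}\label{oned} For $1<q<\infty$ and every $N\in\mathbb N$,
\[ -\frac{8(q+1)}N\le E_q(N)-\frac{K_q}{N^{1/q}}\le\frac{3\gamma_q}{5N}\,. \]
\end{theorem}
\begin{proof}
The lower bound follows from Lemma \ref{test} on taking the supremum over $G$.

Let $f\in\mathscr S_\pi$ be real, $A(z)=e^{i\pi z}f(z)$ and $G=Uf$. Then $G=2A+\frac i\pi A'$, and therefore
\[ \frac{f(z)}{\cos\pi z}=G(z)-\frac i\pi A'(z)-\frac{e^{2\pi iz}f(z)}{\cos\pi z}\,. \]
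The functions $G$ and $A'$ decay rapidly in the upper half-plane, so for them $\Gamma_N$ may be replaced by the real rays
$|u|>N$. The integral in \eqref{contour} thus equals $I_1-I_2-I_3$, where
\[ I_1=\int_{|u|>N}\frac{G(u)\dd u}{u-x},\quad I_2=\frac i\pi\int_{|u|>N}\frac{A'(u)\dd u}{u-x},\quad
   I_3=\int_{\Gamma_N}\frac{e^{2\pi iz}f(z)\dd z}{(z-x)\cos\pi z}. \]
Put
\[ D=\frac{\|f\|_\infty}2\Big(\frac1{N-x}+\frac1{N+x}\Big)=\frac{N\|f\|_\infty}{N^2-x^2}\,. \]
Integration by parts on each ray gives $|I_2|\le4D/\pi$.

The integrand of $I_3$ has no poles above $\Gamma_N$ and decays exponentially as $\im z\to\infty$. We replace $\Gamma_N$ by
the vertical rays $z=\pm N+iy$, $y\ge0$. On them $|\cos\pi z|=\cosh\pi y$, so \eqref{DS} yields
$|I_3|\le2D\int_0^\infty e^{-2\pi y}\dd y=D/\pi$.

In $I_1$ we change the domain of integration to $|u-x|>N$. As $\|G\|_\infty\le\|f\|_\infty$, this alters the integral by at
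most
\[ \|f\|_\infty\ln\frac{N+|x|}{N-|x|}\le2|x|D\,. \]
The new integral is $\pi\Lambda[G(x+N\,\cdot\,)]$. By \eqref{K} and \eqref{U} its modulus does not exceed
$\pi K_qN^{-1/q}\|f\|_q$. Altogether,
\[ |L_{N,x}f|\le K_qN^{-1/q}\|f\|_q+\frac{D\cos\pi x}\pi\Big(\frac5\pi+2|x|\Big). \]
By \eqref{cos},
\[ ND\cos\pi x\le\frac{1-4x^2}{1-x^2}\,\|f\|_\infty\le(1-3x^2)\gamma_q\|f\|_q\,. \]
The proof is completed by the estimate
\[ (1-3x^2)\Big(\frac5\pi+2|x|\Big)\le\frac5\pi+2|x|-\frac{15x^2}\pi\le\frac5\pi+\frac\pi{15}<\frac{3\pi}5\,. \qedhere\]
\end{proof}

For $q=1$ the remainder in this argument has the same order as the main term. We treat this case differently, by
subtracting from \eqref{series} a sum which vanishes identically. This is a discrete form of the duality method for extremal
problems in Hardy spaces \cite[Ch.~8]{Dur}.

\begin{theorem}\label{qone} For every $N\in\mathbb N$ we have $E_1(N)\le\dfrac1{4N}$. Moreover, $NE_1(N)\to1/4$ as
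$N\to\infty$.
\end{theorem}
\begin{proof}
Lemma \ref{test} and Theorem \ref{Kq} give $\liminf NE_1(N)\ge K_1=1/4$, so only the upper bound is needed. Let
$f\in\mathscr S_\pi$ be real. For $n\in\Z'$ put $b_n=f(n)\sin\pi n$ and $a_n=\pi^{-1}f'(n)\sin\pi n$. By \eqref{U},
\begin{equation}\label{ab}
   \sum_{n\in\Z'}\sqrt{a_n^2+b_n^2}\le\frac\pi2\,\|f\|_1\,.
\end{equation}
The functions $\sigma(z)=z/(z^2+N^2)$ and $\omega(z)=N/(z^2+N^2)$ satisfy
\begin{equation}\label{circle}
   \omega'=-2\sigma\omega,\qquad\sigma^2+\Big(\omega-\frac1{2N}\Big)^2=\frac1{4N^2}\,.
\end{equation}
Consider
\[ \Phi(z)=\frac{f(z)}{\cos\pi z}\Big[\Big(\omega(z)-\frac1{2N}\Big)\tan\pi z-\sigma(z)\tanh\pi N\Big]. \]
Its singularities at $\pm iN$ are removable, because $N\tan\pi z-z\tanh\pi N$ vanishes there. Near $n\in\Z'$,
\[ \frac{\tan\pi z}{\cos\pi z}=\frac{\sin\pi n}{\pi^2(z-n)^2}+\mathscr O(1),\qquad
   \frac1{\cos\pi z}=-\frac{\sin\pi n}{\pi(z-n)}+\mathscr O(1). \]
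On the boundary of the square with vertices $(\pm1\pm i)m$, where $m$ is a large integer, $\Phi=\mathscr O(m^{-2})$. Hence the
residues of $\Phi$ add up to zero, that is,
\[ \sum_{n\in\Z'}\Big[\Big(\omega(n)-\frac1{2N}\Big)a_n+\tau_n\sigma(n)b_n\Big]=0,\qquad
   \tau_n:=\tanh\pi N-\frac2\pi\,\omega(n). \]
Since $0<\omega(n)\le1$, we have $0\le\tau_n\le1$.

Write \eqref{series} as $\pi L_{N,x}f=\sum_nw_n\sigma(n)b_n$, where $w_n=0$ for $|n|<N$ and
$w_n=\cos\pi x/((n-x)\sigma(n))>0$ for $|n|>N$. Subtracting the vanishing sum we obtain
\begin{equation}\label{sub}
   \pi L_{N,x}f=\sum_{n\in\Z'}\Big[(w_n-\tau_n)\sigma(n)b_n-\Big(\omega(n)-\frac1{2N}\Big)a_n\Big].
\end{equation}
We claim that $|w_n-\tau_n|\le1$ for all $n$. Only the inequality $w_n\le1+\tau_n$ for $|n|\ge N+1/2$ requires proof. For
such $n$, \eqref{cos} with $r=|n|$ gives
\[ w_n\le\Big(1+\frac{N^2}{n^2}\Big)\Big(1+\frac1{13n^2}\Big)\le1+\frac{N^2+1/4}{n^2}\,. \]
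Using also $\omega(n)\le N/n^2$ and $N+1/2\le3N/2$, we find
\begin{align*}
   w_n-1+\frac2\pi\,\omega(n)&\le\frac{N^2+1/4+2N/\pi}{(N+1/2)^2}=1-\frac{(1-2/\pi)N}{(N+1/2)^2}\\
   &\le1-\frac{0.16}N\le1-2e^{-2\pi N}\le\tanh\pi N\,.
\end{align*}
This proves the claim. By \eqref{circle} and the Cauchy--Schwarz inequality, the $n$-th term of \eqref{sub} has modulus at
most $\sqrt{a_n^2+b_n^2}/(2N)$. Now \eqref{ab} gives $|L_{N,x}f|\le\|f\|_1/(4N)$.
\end{proof}

\section{\bf Multidimensional bounds and exact asymptotics}
Let $\delta_xf=f(x)$. After a translation in each variable as in Section 4, $E_q(\bN)$ becomes the supremum over
$\mathbf x\in[-1/2,1/2]^d$ of the norm on $B^q_{\boldsymbol\pi,d}$ of
\begin{equation}\label{tensor}
   \mathscr T_{\bN,\mathbf x}:=\bigotimes_{j=1}^d\delta_{x_j}-\bigotimes_{j=1}^d\big(\delta_{x_j}-L_{N_j,x_j}\big).
\end{equation}
Call $k\in L^p(\R)$ a {\em kernel} of a functional $\ell$ on $B^q$ if $\ell f=\int fk$ for all $f\in B^q$. By the
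Hahn--Banach theorem there is a kernel with $\|k\|_p=\|\ell\|$.

Let $\ell_1,\dots,\ell_d$ be finite linear combinations of evaluations at real points, with kernels $k_1,\dots,k_d$. If all
variables of $f\in B^q_{\boldsymbol\pi,d}$ but one are fixed at real values, the resulting function belongs to $B^q$
\cite[\S3.4.2]{Nik}. We may therefore replace the functionals by their kernels one at a time, and Fubini's theorem gives
\begin{equation}\label{kernel}
   (\ell_1\otimes\dots\otimes\ell_d)f=\int_{\R^d}f(\mathbf t)\prod_{j=1}^dk_j(t_j)\dd\mathbf t,\qquad
   \|\ell_1\otimes\dots\otimes\ell_d\|\le\prod_{j=1}^d\|\ell_j\|.
\end{equation}

\begin{theorem}\label{explicit} Let $1\le q<\infty$ and $\bN\in\mathbb N^d$. Put $\bar\gamma=1$ if $q\le2$ and
$\bar\gamma=5/4$ if $q>2$. Then
\begin{align*}
   E_q(\bN)&\le\prod_{j=1}^d\big(\gamma_q+E_q(N_j)\big)-\gamma_q^d\\
   &\le\prod_{j=1}^d\Big(\bar\gamma+\frac{11}5(2\pi N_j)^{-1/q}\Big)-\bar\gamma^d=:C^*(\bN,d,q).
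\end{align*}
If $q>1$, then $C^*(\bN,d,q)<C(\bN,d,q)$, where $C$ is the constant in \eqref{OPbound}.
\end{theorem}
\begin{proof}
Expand \eqref{tensor} and apply \eqref{kernel} to each term. This gives the first bound. In expanded form it increases with
$\gamma_q$ and with each $E_q(N_j)$, so the second bound follows from $\gamma_q\le\bar\gamma$ and Lemma \ref{simple}.

For the comparison put $s=1/q$. By H\"older's inequality,
\[ \mathfrak B_q^s=\Big(\frac4\pi\int_0^1e^{q\pi t/2}\dd t\Big)^s\ge\Big(\frac4\pi\Big)^s\int_0^1e^{\pi t/2}\dd t
   >2.42\Big(\frac4\pi\Big)^s. \]
Comparison with an integral gives $\lambda(p;N)\ge(3N)^{1-p}/(2(p-1))$. Hence
\[ \frac{C(N,1,q)}{\varepsilon_q(N)}>\frac{2.2}\pi\cdot\frac83\,\Big(\frac83(p-1)\Big)^{-1/p}
   >1.8\Big(\frac83(p-1)\Big)^{-1/p}>1. \]
In the last step we used $e^y\ge ey$, which gives $1.8^p\ge1.8\,e\,(p-1)\ln1.8>\frac83(p-1)$.

In dimension $d$ we have $C(\bN,d,q)=(\mathfrak C_p^{1-s}\mathfrak B_q^s)^{d-1}\|(C(N_j,1,q))_j\|_{\ell^p}$. On the other
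hand, by telescoping, H\"older's inequality and $d\le2^{d-1}$,
\begin{align*}
   C^*(\bN,d,q)&\le\big(\bar\gamma+\varepsilon_q(1)\big)^{d-1}\sum_{j=1}^d\varepsilon_q(N_j)\\
   &\le\big[2^s\big(\bar\gamma+\varepsilon_q(1)\big)\big]^{d-1}\big\|(\varepsilon_q(N_j))_j\big\|_{\ell^p}.
\end{align*}
So it suffices to show that $2^s(\bar\gamma+\varepsilon_q(1))\le2.42\,(4/\pi)^s\mathfrak C_p^{1-s}$, that is,
\[ \mathfrak C_p^{s-1}\big(\bar\gamma(\pi/2)^s+2.2\cdot4^{-s}\big)\le2.42\,. \]
For $s\ge1/2$ we have $\mathfrak C_p=\bar\gamma=1$. The left side is then convex in $s$ and is less than $2.36$ at $s=1/2$ and
at $s=1$. For $s<1/2$ we have $\mathfrak C_p>1+8/\pi^2>1.8$. With $1.8$ in place of $\mathfrak C_p$ and $\bar\gamma=5/4$, the
left side is convex in $s$ and is less than $2$ at $s=0$ and at $s=1/2$.
\end{proof}

\begin{remark} {\it The table compares the two constants for the parameters tabulated in {\rm\cite{OP}}, where
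$N_1=\dots=N_d=\tN$. The values of $C$ are taken from there, and those of $C^*$ are rounded up.}
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}\hline
$\tN$&\multicolumn{3}{c|}{1}&\multicolumn{3}{c|}{2}&\multicolumn{3}{c|}{\rule{0mm}{4.5mm}3}\\ \hline
$q$&\multicolumn{3}{c|}{1.0495}&\multicolumn{3}{c|}{1.0168}&\multicolumn{3}{c|}{1.0084}\\ \hline
$d$&1&2&3&1&2&3&1&2&3\\ \hline
$C$&0.6727&2.1328&6.6703&0.3968&1.2369&3.8368&0.2822&0.8756&2.7103\\ \hline
$C^*$&0.39&0.91&1.64&0.19&0.40&0.66&0.12&0.26&0.41\\ \hline
\end{tabular}
\end{center}
\end{remark}

Theorem \ref{explicit} adds up the errors of the $d$ coordinates. Asymptotically they combine in the $\ell^p$ norm instead.
The reason is that $\delta_x$ depends mostly on the values of $f$ near the origin, and $L_{N,x}$ on the values far from it.

\begin{lemma}\label{local} Let $1\le q<\infty$ and $\varepsilon>0$. There are $R$ and $N_0$ such that for $|x|\le1/2$ and
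$N\ge N_0$:
\begin{itemize}
\item[a)] $\delta_x$ has a kernel $\kappa'+\kappa''$ with $\kappa'=0$ outside $[-R,R]$, $\|\kappa'\|_p\le\gamma_q$ and
$\|\kappa''\|_p\le\varepsilon$;
\item[b)] $N^{1/q}L_{N,x}$ has a kernel $k'+k''$ with $k'=0$ on $[-R,R]$, $\|k'\|_p\le K_q$ and $\|k''\|_p\le\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S\subset\R$, and embed $B^q$ into $L^q(S)\oplus L^q(\R)$ by $f\mapsto(f|_S,f)$. By the Hahn--Banach theorem, a functional
which satisfies $|\ell f|\le a\|f\|_{L^q(S)}+\varepsilon\|f\|_q$ has a kernel $k'+k''$ with $k'=0$ outside $S$, $\|k'\|_p\le a$
and $\|k''\|_p\le\varepsilon$. So we have to prove that, for $\|f\|_q=1$,
\[ |f(x)|\le\gamma_q\|f\|_{L^q[-R,R]}+\varepsilon,\qquad N^{1/q}|L_{N,x}f|\le K_q\|f\|_{L^q(|t|>R)}+\varepsilon. \]

Suppose that the first inequality fails for each $R=m\in\mathbb N$, with some $f_m$ and $x_m$. Along a subsequence,
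$x_m\to x$ and $f_m\to f\in B^q$ locally uniformly. Fatou's lemma gives $|f(x)|\ge\gamma_q\|f\|_q+\varepsilon$, which is
impossible. Fix an $R$ for which the first inequality holds.

Suppose that the second one fails for $f_m$, $x_m$ and $N_m\to\infty$. Write $\ell_m=N_m^{1/q}L_{N_m,x_m}$. Theorems \ref{oned}
and \ref{qone} give $\limsup\|\ell_m\|\le K_q$. By \eqref{series}, $\ell_mg\to0$ for $g\in\mathscr S_\pi$, and then by density
for all $g\in B^q$. We may again assume that $f_m\to f\in B^q$ locally uniformly. The Brezis--Lieb lemma \cite{BL} states that
$\|f_m\|_q^q-\|f_m-f\|_q^q\to\|f\|_q^q$ for every bounded sequence in $L^q$ which converges to $f$ almost everywhere. Thus
\[ \|f_m-f\|_q^q\le1-\|f\|_{L^q[-R,R]}^q+o(1)=\|f_m\|_{L^q(|t|>R)}^q+o(1). \]
It follows that $|\ell_mf_m|\le|\ell_m(f_m-f)|+o(1)\le K_q\|f_m\|_{L^q(|t|>R)}+o(1)$, a contradiction.
\end{proof}

\begin{theorem}\label{main} Fix $1\le q<\infty$ and $d\in\mathbb N$. Put
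\[ \rho_q(\bN):=\Big(\sum_{j=1}^dN_j^{-1/(q-1)}\Big)^{1-1/q}\quad(q>1),\qquad\rho_1(\bN):=\frac1{\tN}\,. \]
Then, with no restriction on the ratios $N_i/N_j$,
\[ \lim_{\tN\to\infty}\frac{E_q(\bN)}{\rho_q(\bN)}=K_q\,\gamma_q^{\,d-1}. \]
\end{theorem}
\begin{proof}
The number $\rho_q(\bN)$ is the $\ell^p$ norm of $(N_j^{-1/q})_j$, so it is at least $\tN^{-1/q}$. For $R>0$ consider the
pairwise disjoint sets
\[ \Omega_j=\{\mathbf t\in\R^d:\ |t_j|>R,\ |t_i|\le R\text{ for }i\ne j\}\qquad(j=1,\dots,d). \]

{\em Upper bound.} Expand \eqref{tensor}. By \eqref{kernel} and Lemma \ref{simple}, the terms with two or more factors
$L_{N_j,x_j}$ have norm $\mathscr O(\tN^{-2/q})$, uniformly in $\mathbf x$. Given $\varepsilon>0$, take $R$ and $N_0$ from
Lemma \ref{local} and let $\tN\ge N_0$. The sum of the remaining $d$ terms is integration against
\[ \sum_{j=1}^dN_j^{-1/q}\,(k_j'+k_j'')(t_j)\prod_{i\ne j}(\kappa_i'+\kappa_i'')(t_i)\,. \]
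The function $k_j'(t_j)\prod_{i\ne j}\kappa_i'(t_i)$ vanishes outside $\Omega_j$. These principal parts together therefore
contribute at most $K_q\gamma_q^{d-1}\rho_q(\bN)$ to the $L^p(\R^d)$ norm. All other parts contribute at most
\[ d\,\tN^{-1/q}\big[(K_q+\varepsilon)(\gamma_q+\varepsilon)^{d-1}-K_q\gamma_q^{d-1}\big]. \]
As $\varepsilon$ is arbitrary, $\limsup E_q(\bN)/\rho_q(\bN)\le K_q\gamma_q^{d-1}$.

{\em Lower bound.} Fix $G$ as in Lemma \ref{test}, and $\varphi\in B^q$ with $\|\varphi\|_q=1$ and $\varphi(0)=\gamma_q$.
Choose $\alpha_j\ge0$ with $\sum_j\alpha_j^q=1$ and $\sum_j\alpha_jN_j^{-1/q}=\rho_q(\bN)$. Define
\[ f=\sum_{j=1}^d\alpha_jf_j\,,\qquad f_j(\mathbf t)=F_{N_j}(t_j)\prod_{i\ne j}\varphi(t_i)\,. \]
Since $\|f_j\|_q\le1$ and the sets $\Omega_j$ are disjoint, $\|\sum_j\alpha_jf_j\mathbf 1_{\Omega_j}\|_q\le1$. Also
\[ \int_{\R^d\setminus\Omega_j}|f_j|^q\le2R\|F_{N_j}\|_\infty^q+(d-1)\int_{|t|>R}|\varphi|^q. \]
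Letting first $\tN\to\infty$ and then $R\to\infty$, we get $\limsup\|f\|_q\le1$.

By Lemma \ref{simple}, $\Pi_j:=\prod_{i\ne j}(\gamma_q-L_{N_i,0}\varphi)=\gamma_q^{d-1}+\mathscr O(\tN^{-1/q})$. Hence
\eqref{tensor} and Lemma \ref{test} give
\begin{align*}
   \mathscr T_{\bN,\mathbf 0}f_j&=\Pi_j\,L_{N_j,0}F_{N_j}+F_{N_j}(0)\big(\gamma_q^{d-1}-\Pi_j\big)\\
   &=\gamma_q^{d-1}c_q^{-1/q}|\Lambda G|\,N_j^{-1/q}+o\big(\tN^{-1/q}\big).
\end{align*}
Multiplying by $\alpha_j$ and summing, we obtain
$\liminf E_q(\bN)/\rho_q(\bN)\ge\gamma_q^{d-1}c_q^{-1/q}|\Lambda G|$. The supremum of the right side over $G$ is
$K_q\gamma_q^{d-1}$.
\end{proof}

\begin{remark} {\it For $q=2$ the theorem agrees with the exact formula
$E_2(\bN)^2=1-\prod_j\big(1-8\pi^{-2}\lambda(2;N_j)\big)$ of {\rm\cite{OP2}}. For $q=1$ it reads
\[ E_1(\bN)\sim\frac{(0.5409\ldots)^{d-1}}{4\tN}\,, \]
so the coefficient decreases exponentially with the dimension. By contrast, the limit of $C(\bN,d,q)/\rho_q(\bN)$ as
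$\tN\to\infty$ tends to $\mathfrak B_1^d/\pi\approx0.98\cdot3.09^{d-1}$ when $q\downarrow1$.}
\end{remark}

\section{\bf Final remarks}
\noindent{\sf A.} The bound \eqref{OPbound} comes from H\"older's inequality for the tail of the series, followed by a
Plancherel--P\'olya inequality $\sum|f(n)|^q\le B\|f\|_q^q$. No choice of $B$ makes this method sharp for all $q$. Slowly
varying signals show that $B\ge1$. For $d=1$ the method therefore gives a coefficient of $N^{-1/q}$ which is at least
$\pi^{-1}(2(q-1))^{1/p}$. This grows like $2q/\pi$ as $q\to\infty$, whereas $K_q\to1$.

\smallskip
\noindent{\sf B.} The nearly worst signals of Lemma \ref{test} oscillate at the critical frequency $\pi$ under an envelope of
width of order $N$. The spectrum of the signal cannot cross $\pm\pi$, so the complex envelope has a one-sided spectrum. This
explains the appearance of the Hardy space. Averaging over the fast oscillation produces the factor $c_q$.

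\smallskip
\noindent{\sf C.} The following questions are not settled here.
\begin{enumerate}
\item Does $E_q(N)\le K_qN^{-1/q}$ hold for all $N$ and $q$? It does for $q=1$ by Theorem \ref{qone}, and for $q=2$ by the
exact formula above.
\item Has $K_q$ a closed form for some $q\ne1,2$?
\item What is the rate of convergence in Theorem \ref{main} for $q=1$, and for $d\ge2$, $q\ne2$?
\item What is the exact value of $E_q(\bN)$ for fixed $\bN$ and $q\ne2$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Boas} R.~P. Boas, {\it Entire Functions}, Academic Press, New York, 1954.
\bibitem{BCOS} O.~F. Brevig, A. Chirre, J. Ortega-Cerd\`a and K. Seip, Point evaluation in Paley--Wiener spaces,
arXiv:2210.13922.
\bibitem{BL} H. Brezis and E. Lieb, A relation between pointwise convergence of functions and convergence of functionals,
{\it Proc. Amer. Math. Soc.} {\bf 88} (1983), 486--490.
\bibitem{DL} D.~L. Donoho and B.~F. Logan, Signal recovery and the large sieve, {\it SIAM J. Appl. Math.} {\bf 52} (1992),
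577--591.
\bibitem{Dur} P.~L. Duren, {\it Theory of $H^p$ Spaces}, Academic Press, New York, 1970.
\bibitem{Gar} J.~B. Garnett, {\it Bounded Analytic Functions}, Academic Press, New York, 1981.
\bibitem{HT} H.~D. Helms and J.~B. Thomas, Truncation error of sampling-theorem expansions, {\it Proc. IRE} {\bf 50} (1962),
179--184.
\bibitem{HB} L. H\"ormander and B. Bernhardsson, An extension of Bohr's inequality, in: {\it Boundary Value Problems for
Partial Differential Equations and Applications}, Masson, Paris, 1993, 179--194.
\bibitem{HZ} W. Huang and H. Zhang, Sharp rates for optimal recovery of bandlimited functions from localized oversampling,
arXiv:2611.11461.
\bibitem{KPT} M. Kircheis, D. Potts and M. Tasche, On regularized Shannon sampling formulas with localized sampling,
arXiv:2203.09973.
\bibitem{Nik} S.~M. Nikol'ski\u{\i}, {\it Approximation of Functions of Several Variables and Imbedding Theorems}, Springer,
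New York, 1975.
\bibitem{Nor} S. Norvidas, Concentration of $L^p$-bandlimited functions on discrete sets, {\it Lith. Math. J.} {\bf 54}
(2014).
\bibitem{OP1} A.~Ya. Olenko and T.~K. Pog\'any, A precise upper bound for the error of interpolation of stochastic processes,
{\it Theory Probab. Math. Statist.} {\bf 71} (2005).
\bibitem{OP2} A.~Ya. Olenko and T.~K. Pog\'any, On sharp bounds for remainders in multidimensional sampling theorem,
{\it Sampl. Theory Signal Image Process.} {\bf 6} (2007), 249--272.
\bibitem{OP} A.~Ya. Olenko and T.~K. Pog\'any, Universal truncation error upper bounds in sampling restoration,
{\it Georgian Math. J.} {\bf 17} (2010), 765--786; arXiv:1307.3346.
\bibitem{OP3} A.~Ya. Olenko and T.~K. Pog\'any, Universal truncation error upper bounds in irregular sampling restoration,
{\it Appl. Anal.} {\bf 90} (2011), 595--608.
\bibitem{YSY} P. Ye, B. Sheng and X. Yuan, Optimal order of truncation and aliasing errors for multi-dimensional
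Whittaker--Shannon sampling expansion, {\it Int. J. Wireless Mobile Comput.} {\bf 5} (2012), no.~4.
\bibitem{YS} P. Ye and Z. Song, Truncation and aliasing errors for Whittaker--Kotelnikov--Shannon sampling expansion,
{\it Appl. Math. J. Chinese Univ. Ser. B} {\bf 27} (2012), 412--418.
\bibitem{Zyg} A. Zygmund, {\it Trigonometric Series}, Vol.~II, 2nd ed., Cambridge University Press, Cambridge, 1959.
\end{thebibliography}
\end{document}
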